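# The Exact Cost of an Unreliable Tool for In-Tool Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model with a perfect database can recall any number of facts without storing them. We ask what its weights must contain when each record may be lost after training, and only $q$ tool calls are allowed per question. For models that may abstain but never give a wrong answer, we determine the optimal tradeoff between weights, calls and accuracy, for every loss rate and every distribution of questions. Short Reed–Solomon parity checks are optimal, and sequential calls gain nothing over parallel ones. The second statement follows from an inequality for decision trees, proved in the exterior algebra. In an explicit and wide range of parameters, optimal models answer a vanishing fraction of questions without their tool. We also give a transformer within a factor $2+o(1)$ of the optimal size, extend the law to silently overwritten records, and determine the optimal average number of calls up to an absolute constant.

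## 1 Introduction

Language models increasingly look facts up instead of memorizing them. Houliston et al. (2025) gave this practice a theoretical basis. They showed that *in-weight* recall of $N$ facts takes a number of parameters linear in $N$, while *in-tool* recall needs only a small transformer that formats a database query.

Their database is always right. Real sources lose pages and receive bad edits, and one does not know at training time which records will be affected. To be more accurate than its tool, a model must again store something. **How much must it store, and should it store facts at all?**

The obvious policy is to memorize some facts as a backup. Suppose that 5% of the records are lost and that the weights can hold a quarter of the dataset. This policy fails on 3.75% of questions. The same weights could instead hold five parity checks for each group of twenty facts. With twenty calls, the model then fails on about 0.01% of questions, although its weights reveal nothing about any single fact. We prove that this is optimal among models that never answer wrongly, however they encode the dataset and choose their calls.

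**Contributions.**

1. We prove a lower bound on the weights of any model that makes $q$ adaptive calls. It holds for each fact and for all loss rates simultaneously (Theorem 3.4).
2. We match it with parallel calls, which gives the exact tradeoff (Corollary 4.2), and we implement the optimum in a transformer (Theorem 4.4).
3. For uniform questions, we show that memorizing facts is optimal exactly when the loss rate is at least $q^{-1/(q-1)}$ (Corollary 4.3).
4. We extend the law, up to an explicit additive term, to records that are wrong instead of missing (Theorem 5.1).
5. We show that adaptivity does reduce the *average* number of calls. With $1+s$ times the minimum storage, $\Theta(s^{-2})$ calls are necessary and sufficient for arbitrarily small error (Theorem 6.1).

**Related work.** Singh et al. (2026) study empirically how to divide data between pretraining and retrieval, and Cheng et al. (2026) study conflicts between tools and memory. With unlimited calls, our problem is compression with side information (Slepian and Wolf, 1973), where storing parity checks is an idea of Wyner (1974). Vatedka et al. (2022) limit access to the compressed description and determine the error up to constants in the exponent for non-adaptive decoders. Here the description is free to read, and the side information is costly.

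Short Reed–Solomon blocks are standard locally recoverable codes. The classical rate bounds for such codes concern worst-case erasures and fixed repair sets (Gopalan et al., 2012; Prakash et al., 2012). Mazumdar (2018) treats random erasures, with a decoder that reads everything. Our main contribution is the exact converse for random erasures and adaptive local decoding, which to our knowledge is also new for codes. Appendix A credits the proof techniques.

## 2 Setting

Number the name–attribute pairs $1,\dots,N$, and let their values lie in a common finite set $\mathcal V$ with $\lambda=\log_2|\mathcal V|\ge1$. A dataset is a vector $x\in\mathcal V^N$. After training, each record goes missing independently with probability $\delta$. A call to record $j$ returns $x_j$ if it is present and $\bot$ otherwise. Repeating a call gives the same reply, so we assume that calls are not repeated.

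A *model* is a deterministic procedure that receives a question $i$, makes calls that may depend on earlier replies, and then outputs a value or abstains.

**Definition 2.1 (Learner).** A *learner* is a finite class $\mathcal M$ of models together with a training map $x\mapsto f_x\in\mathcal M$. Its *load* is
$$\rho=\frac{\log_2|\mathcal M|}{N\lambda}.$$
It is *sound* if $f_x$ never outputs a wrong value, whatever the dataset $x$, the question and the missing records.

An architecture with $P$ parameters of $b$ bits satisfies $bP\ge\rho N\lambda$. In these terms, Houliston et al. show that perfect recall needs load $1$ without a tool and load $0$ with a perfect one.

Let $X$ be uniform on $\mathcal V^N$, and let $\mathrm{err}_i(\delta)$ be the probability that $f_X$ does not output $X_i$ on question $i$. For a distribution $w$ on questions, the *error* is $\mathrm{err}(\delta)=\sum_iw_i\,\mathrm{err}_i(\delta)$. Questions are uniform unless stated otherwise. The *closed-book accuracy* is $1-\mathrm{err}(1)$.

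For a call budget $1\le q\le N$ and $0\le k\le q$, set
$$\beta_j(\delta)=\binom{q-1}{j}\delta^j(1-\delta)^{q-1-j},\qquad r_k(\delta)=\delta\sum_{j=k}^{q-1}\beta_j(\delta).$$
Thus $r_k$ is the probability that a given record is missing along with at least $k$ of $q-1$ others. In particular, $r_0=\delta$, $r_{q-1}=\delta^q$ and $r_q=0$.

**Success families.** For a family $\mathcal S$ of subsets of an $n$-element set, write
$$\mu_\delta(\mathcal S)=\sum_{S\in\mathcal S}(1-\delta)^{|S|}\delta^{n-|S|}.$$
Let $\mathcal S^\uparrow$ consist of all supersets of members of $\mathcal S$. The family is *increasing* if $\mathcal S=\mathcal S^\uparrow$.

Given a learner, let $\mathcal S_{x,i}$ be the family of sets $S\subseteq[N]\setminus\{i\}$ such that $f_x$ answers question $i$ correctly when exactly the records in $S$ are present. Then
$$\mathrm{err}_i(\delta)\ge\delta\big(1-\mathbb E\,\mu_\delta(\mathcal S_{X,i})\big).\tag{1}$$
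With $I$ uniform on $[N]$ and independent of $X$, put
$$a(t)=\mathbb E\,\mu_t(\mathcal S_{X,I}),\qquad a^\uparrow(t)=\mathbb E\,\mu_t(\mathcal S^\uparrow_{X,I}).$$
The function $a^\uparrow$ is non-increasing, and $a^\uparrow\ge a$.

## 3 In-Weight Lower Bound

The lower bound rests on three lemmas. Say that a $q$-call model is in *normal form* if it first calls the requested record, outputs it if present, and otherwise makes at most $q-1$ further calls.

**Lemma 3.1 (Normal form).** Any $q$-call learner can be put in normal form without increasing its load or any $\mathrm{err}_i(\delta)$. Soundness is preserved.

*Proof.* Given $f$, let $f'$ call record $i$ and output it if present. Otherwise $f'$ simulates $f$, answering any call to $i$ with $\bot$. If $f$ is about to make a $q$-th call to a record other than $i$, then $f'$ answers $\bot$ without making that call. The simulation is a run of $f$ on some pattern of missing records, so soundness is preserved.

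Fix $x$ and $i$. Condition on the run of $f$ up to the moment when it first stops, is about to call $i$, or is about to make its $q$-th call to another record. Record $i$ has not yet been examined. In the first two cases, $f'$ succeeds when $i$ is present and agrees with $f$ otherwise. In the third case, let $z\in\{0,1\}$ indicate whether $f$ succeeds after the reply $\bot$. Then $f$ succeeds with conditional probability at most $1-\delta+\delta z$, and $f'$ succeeds with exactly this probability. ∎

The second lemma is a version of the area theorem of Ashikhmin et al. (2004). Let $h(t)$ be the average of $H(X_i\mid f_X,X_S)$, where $i$ is uniform and $S\subseteq[N]\setminus\{i\}$ omits each element independently with probability $t$. Entropies are in bits.

**Lemma 3.2 (Area bound).** Every learner satisfies $\int_0^1h\ge\lambda(1-\rho)$. If it is sound, then $\int_0^1a^\uparrow\le\rho$. If it is a $q$-call learner in normal form, sound or not, then $\int_0^1a^\uparrow\le\rho+q/\lambda$.

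*Proof.* Give the facts independent uniform labels in $[0,1]$, and apply the chain rule in decreasing order of labels. When $i$ has label $t$, each other fact precedes it independently with probability $1-t$. Averaging over the labels gives
$$N\int_0^1h=H(X\mid f_X)\ge N\lambda-\log_2|\mathcal M|=N\lambda(1-\rho).$$

Fix $i$ and $S$. Let $\mathcal L$ be the set of values that $f_X$ outputs on question $i$ as the set of present records ranges over the subsets of $S$. This list is a function of $(f_X,X_S)$, and it contains $X_i$ exactly when $S\in\mathcal S_{X,i}^\uparrow$.

For a sound learner, $\mathcal L$ is either empty or $\{X_i\}$, so $h\le\lambda(1-a^\uparrow)$. In normal form, $|\mathcal L|\le2^{q-1}$. We can then describe $X_i$ by one bit saying whether it is in the list, followed by its index in the list or its full value. Hence $h\le q+\lambda(1-a^\uparrow)$. Integrating proves both claims. ∎

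The main difficulty is adaptivity. A model with $q$ sequential calls can reach exponentially many records, and its success family need not be increasing. Its accuracy depends on $\mathcal S$, while its cost in Lemma 3.2 depends on $\mathcal S^\uparrow$. The next lemma finds a non-adaptive rule that is at least as good in both respects.

**Lemma 3.3 (Sandwich inequality).** Let $\mathcal S$ be a family of subsets of $[n]$ whose membership is decided by a decision tree of depth at most $m\le n$. There is an increasing family $\mathcal G$ of subsets of $[m]$ such that
$$\mu_\delta(\mathcal S)\le\mu_\delta(\mathcal G)\le\mu_\delta(\mathcal S^\uparrow)\qquad\text{for all }\delta\in[0,1].$$

*Proof.* For a graded ideal $\mathcal I=\bigoplus_k\mathcal I_k$ in the exterior algebra $\bigwedge E$ of a $d$-dimensional real vector space, define
$$\mu_\delta(\mathcal I)=\sum_{k=0}^d\dim\mathcal I_k\,(1-\delta)^k\delta^{d-k}.$$

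*Projection does not increase $\mu_\delta$.* Let $\varphi:E\to E'$ be a linear surjection, extended to the exterior algebras. Then $\varphi(\mathcal I)$ is a graded ideal, and we claim that
$$\mu_\delta(\varphi(\mathcal I))\le\mu_\delta(\mathcal I).\tag{2}$$
By factoring $\varphi$, we may assume that its kernel in $E$ is spanned by one nonzero vector $z$. On $\bigwedge E$, the maps $\varphi$ and $\omega\mapsto z\wedge\omega$ then have the same kernel, namely $z\wedge\bigwedge E$. So $z\wedge\mathcal I_{k-1}$ has the same dimension as $\varphi(\mathcal I_{k-1})$. It is contained in $\mathcal I_k\cap\ker\varphi$, and therefore
$$\dim\mathcal I_k\ge\dim\varphi(\mathcal I_k)+\dim\varphi(\mathcal I_{k-1}).$$
Multiply by $(1-\delta)^k\delta^{d-k}$ and sum over $k$. The two terms on the right contribute $\delta\,\mu_\delta(\varphi(\mathcal I))$ and $(1-\delta)\,\mu_\delta(\varphi(\mathcal I))$. This proves (2).

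Now let $\mathcal I\subseteq\bigwedge\mathbb R^n$ be spanned by the monomials $e_S$ with $S\in\mathcal S^\uparrow$. It is an ideal, and $\mu_\delta(\mathcal I)=\mu_\delta(\mathcal S^\uparrow)$. Choose $v_1,\dots,v_n\in\mathbb R^m$ such that any $m$ of them are independent. Set $\varphi(e_j)=v_j$, $v_S=\varphi(e_S)$ and $\mathcal J=\varphi(\mathcal I)$. By (2), $\mu_\delta(\mathcal J)\le\mu_\delta(\mathcal S^\uparrow)$.

*Accepting leaves remain independent.* Pad the tree so that every path tests exactly $m$ distinct elements. For a leaf $\ell$, let $A_\ell$ and $B_\ell$ be the elements found present and absent on its path. Then $v_{A_\ell}\wedge v_{B_\ell}\ne0$. If $\ell$ accepts, then $A_\ell\in\mathcal S$, so $v_{A_\ell}\in\mathcal J$.

Order the leaves lexicographically, with "present" before "absent". If $\ell<\ell'$, the element at which their paths separate lies in $A_\ell\cap B_{\ell'}$, so $v_{A_\ell}\wedge v_{B_{\ell'}}=0$. Suppose that $\sum_\ell c_\ell v_{A_\ell}=0$ is a nontrivial relation, and let $\ell'$ be the last leaf with $c_{\ell'}\ne0$. Wedging with $v_{B_{\ell'}}$ gives $c_{\ell'}=0$, a contradiction.

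Hence $\dim\mathcal J_k$ is at least the number of accepting leaves with $|A_\ell|=k$. Each such leaf is reached with probability $(1-\delta)^k\delta^{m-k}$, so $\mu_\delta(\mathcal S)\le\mu_\delta(\mathcal J)$.

*Returning to sets.* Order the subsets $A\subseteq[m]$ by $\sum_{j\in A}2^j$. The *leading set* of a nonzero homogeneous element is the largest set in its monomial expansion. Let $\mathcal G$ consist of the leading sets of such elements of $\mathcal J$. By Gaussian elimination, $\mathcal G$ has exactly $\dim\mathcal J_k$ members of size $k$, so $\mu_\delta(\mathcal G)=\mu_\delta(\mathcal J)$. If $\omega\in\mathcal J_k$ has leading set $A$ and $j\notin A$, then $e_j\wedge\omega\in\mathcal J$ has leading set $A\cup\{j\}$. Thus $\mathcal G$ is increasing. ∎

**Theorem 3.4 (Lower bound).** For every sound $q$-call learner of load $\rho$, there are random variables $K_1,\dots,K_N\in\{0,\dots,q\}$ such that
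$$\frac1{qN}\sum_i\mathbb EK_i\le\rho,\qquad \mathrm{err}_i(\delta)\ge\mathbb E\,r_{K_i}(\delta)\quad\text{for all }i\text{ and all }\delta\in[0,1].$$
Without soundness, the same holds with $\rho+q/\lambda$ in place of $\rho$.

*Proof.* By Lemma 3.1, assume normal form. For fixed $x$ and $i$, the model gives a decision tree of depth at most $q-1$ for $\mathcal S_{x,i}$. Let $\mathcal G_{x,i}$ be the family from Lemma 3.3.

Let $g_{i,j}$ be the fraction of subsets of $[q-1]$ omitting exactly $j$ elements that belong to $\mathcal G_{X,i}$, averaged over $X$. Deleting a random element from a uniform set of a given size yields a uniform set of the next smaller size. Since the families are increasing, it follows that $1\ge g_{i,0}\ge\dots\ge g_{i,q-1}\ge0$. We can therefore define $K_i$ by $\Pr(K_i>j)=g_{i,j}$, and then
$$\mathbb E\,\mu_\delta(\mathcal G_{X,i})=\sum_{j=0}^{q-1}\Pr(K_i>j)\,\beta_j(\delta).$$

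The left inequality of Lemma 3.3 and (1) give $\mathrm{err}_i(\delta)\ge\mathbb E\,r_{K_i}(\delta)$. Each $\beta_j$ has integral $1/q$ on $[0,1]$, so the right inequality gives $\frac1{qN}\sum_i\mathbb EK_i\le\int_0^1a^\uparrow$. Lemma 3.2 completes the proof. ∎

The theorem extends to randomized learners by conditioning on their coins.

It also applies to any code in $\mathcal V^N$ of rate $1-\rho$, linear or not: take $X$ uniform on the code and a single decoder. If a sound decoder corrects every pattern of at most $k\le q$ erasures, then $\mathrm{err}_i(\delta)=O(\delta^{k+1})$, which forces $K_i\ge k$. The limit $\delta\to0$ thus recovers the classical bound $1-k/q$ on the rate of locally recoverable codes.

## 4 In-Tool Upper Bound

Throughout this section, $|\mathcal V|\ge q$ is a prime power, and we identify $\mathcal V$ with a field.

**Theorem 4.1 (Upper bound).** For any integers $k_1,\dots,k_N\in\{0,\dots,q\}$, there is a sound learner that makes at most $q$ parallel calls, has load at most
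$$\frac1{qN}\sum_ik_i+\frac{q^2-1}N,$$
and fails on question $i$ with probability at most $r_{k_i}(\delta)$, for every dataset and every $\delta$.

*Proof.* For each $k$, split the facts with $k_i=k$ into blocks of size $q$. Store the leftover facts directly. There are at most $(q+1)(q-1)$ of them.

Fix distinct $\gamma_1,\dots,\gamma_q\in\mathcal V$. For a block with values $y_1,\dots,y_q$, store the $k$ checks $\sum_j\gamma_j^uy_j$ for $0\le u<k$. To answer a question, call its whole block. If the requested record is present, output it. Otherwise, if at most $k$ records of the block are missing, solve the Vandermonde system for them. In the remaining case, which has probability $r_k(\delta)$, abstain. ∎

Fix $0<\delta<1$, a target $0\le\varepsilon\le\delta$ and a question distribution $w$. Define
$$\rho^*=\min\Big\{\frac1{qN}\sum_i\mathbb EK_i\ :\ \sum_iw_i\,\mathbb E\,r_{K_i}(\delta)\le\varepsilon\Big\},\tag{3}$$
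where the minimum is over the laws of $K_1,\dots,K_N$ on $\{0,\dots,q\}$.

**Corollary 4.2 (Exact tradeoff).** The least load of a sound $q$-call learner with error at most $\varepsilon$ lies in $[\rho^*,\rho^*+q^2/N]$, whether its calls are sequential or parallel. For uniform questions, $\rho^*$ is the value at $\varepsilon$ of the lower convex envelope of the $q+1$ points $(r_k(\delta),\,k/q)$.

*Proof.* Theorem 3.4 gives the lower bound. Apart from nonnegativity, the linear program (3) has $N+1$ constraints. At an optimal vertex, at most one $K_i$ is therefore non-constant. Raise that one to $q$, at cost at most $1/N$, and apply Theorem 4.1. For uniform $w$, the objective and the constraint depend only on the law of $K=K_I$, which can be arbitrary. ∎

For general $w$, a Lagrange multiplier $\tau\ge0$ in (3) assigns to fact $i$ a minimizer of $k+\tau w_ir_k(\delta)$. Protection thus increases with popularity, from leaving a fact to the tool ($k=0$) to memorizing it ($k=q$).

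We return to uniform questions. Memorizing a subset of the facts reaches error $\varepsilon$ at load $1-\varepsilon/\delta$.

**Corollary 4.3 (When to memorize).** Let $q\ge2$ and $0<\varepsilon<\delta<1$.

1. If $\delta^{q-1}\ge1/q$, then $\rho^*=1-\varepsilon/\delta$.
2. If $\delta^{q-1}<1/q$, then $\rho^*<1-\varepsilon/\delta$. If in addition $\varepsilon\ge\delta^q$, then every sequence of sound $q$-call learners with error at most $\varepsilon$ and load tending to $\rho^*$ has closed-book accuracy tending to zero.

*Proof.* The sequence $\beta_j$ is strictly log-concave, sums to $1$, and ends with $\beta_{q-1}=\delta^{q-1}$.

In case 1, the indices with $\beta_j\ge1/q$ form an interval ending at $q-1$. Hence $\sum_{j<k}\beta_j\le k/q$, that is, $k/q\ge1-r_k/\delta$ for every $k$. Equality holds at $k=0$ and $k=q$, so the envelope is the stated line.

In case 2, the point with $k=q-1$ lies strictly below that line, and convexity gives the strict inequality. For the last assertion, we first show that
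$$r_k>(q-k)\,r_{q-1}\qquad(0\le k\le q-2).\tag{4}$$
Equivalently, $T_k=\sum_{j\ge k}(\beta_j-\beta_{q-1})>0$. We have $T_0=1-q\delta^{q-1}>0$. So the indices with $\beta_j>\beta_{q-1}$ form a nonempty interval $\{j_0,\dots,q-2\}$. This gives $T_k>0$ for $j_0\le k\le q-2$, and $T_k\ge T_0$ for $k<j_0$.

Theorem 3.4 at loss rate $1$ bounds the closed-book accuracy by $\Pr(K=q)$. By compactness, it suffices to show that no optimal law of $K$ has mass at $q$. Suppose that one does.

If it also has mass at some $k\le q-2$, move a small mass $\theta$ from $k$ and a mass $(q-1-k)\theta$ from $q$ to $q-1$. This preserves the mean, and by (4) it strictly lowers the error. If it has no such mass, its error is already below $r_{q-1}=\delta^q\le\varepsilon$. In either case we obtain an optimal law with positive mean and error below $\varepsilon$. Mixing it with a little mass at $0$ lowers the mean, a contradiction. ∎

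Since $q^{-1/(q-1)}\ge1/2$, the second case covers every tool that loses fewer than half of its records.

**Theorem 4.4 (Transformer size).** Fix $q$, $\delta$, $\varepsilon$, a precision $b\ge2$, and an integer $\lambda\ge1$ with $|\mathcal V|=2^\lambda\ge q$. Let questions be written in binary. As $N\to\infty$, there is a transformer architecture with at most $(2\rho^*+o(1))N\lambda/b$ parameters of $b$ bits that implements a sound $q$-call learner with error at most $\varepsilon$. Any architecture that does so has at least $\rho^*N\lambda/b$ parameters.

The lower bound is Corollary 4.2. Appendix B.1 specifies the architecture and gives the construction, which keeps all the checks in one feed-forward layer.

## 5 Overwritten Records

Suppose now that each record is independently replaced, with probability $\delta\in(0,1)$, by a uniform element of $\mathcal V$. The model is not told which records were replaced, and soundness is not required.

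**Theorem 5.1.** In this setting, every $q$-call learner with error at most $\varepsilon\le\delta$ stores at least
$$\lambda\rho^*-\min\{q,\ 1+\varepsilon\lambda\}$$
bits per fact. Conversely, if $|\mathcal V|\ge q$ is a prime power and $0<\eta<1$, then error at most $\varepsilon+\eta$ is achievable with $q$ parallel calls and at most
$$\lambda\rho^*+1+\frac{\lceil\log_2(1/\eta)\rceil}q+\frac{\lambda q^2}N$$
bits per fact.

For example, when $\varepsilon\le1/\lambda$ and $\eta=2^{-q}$, both bounds are within $2+o(1)$ bits of $\lambda\rho^*$ as $N\to\infty$, however long the records are.

*Proof. Lower bound.* Given a database with missing records, we can simulate overwriting by replacing a reply $\bot$ at $j$ with $u_j$, where $u$ is uniform on $\mathcal V^N$. Some fixed $u$ gives a learner for missing records with error at most $\varepsilon$ and no larger load. Put it in normal form. Theorem 3.4 gives $\lambda\rho\ge\lambda\rho^*-q$.

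For the other bound, padding the decision trees shows that $a(t)=\sum_ja_j\beta_j(t)$ with $a_j\in[0,1]$. Choose $K$ supported on two consecutive integers $k_0,k_0+1$ in $\{0,\dots,q\}$ so that $g(t)=\sum_j\Pr(K>j)\beta_j(t)$ satisfies $g(\delta)=a(\delta)$. By (1), $\mathbb E\,r_K(\delta)\le\varepsilon$, so $\int_0^1g=\mathbb EK/q\ge\rho^*$.

The coefficients $c_j=a_j-\Pr(K>j)$ are nonpositive for $j<k_0$ and nonnegative for $j>k_0$. For $\delta<t<1$, the ratio $L_j=\beta_j(t)/\beta_j(\delta)$ increases with $j$. Therefore
$$a(t)-g(t)=\sum_jc_j\,\beta_j(\delta)\,(L_j-L_{k_0})\ge0.$$
Fano's inequality gives $h\le1+\lambda(1-a)$, and $h$ is non-decreasing. Lemma 3.2 now yields
$$\lambda(1-\rho)\le\delta\,h(\delta)+\int_\delta^1h\le1+\lambda\varepsilon+\lambda\int_0^1(1-g)\le1+\lambda\varepsilon+\lambda(1-\rho^*).$$

*Upper bound.* Take the learner of Corollary 4.2. For each block, also store a hash of its values with $q+\lceil\log_2(1/\eta)\rceil$ bits. In a block with $k$ checks, each set of $k$ positions determines one candidate that satisfies the checks and agrees with the replies elsewhere. Answer from a candidate with the stored hash if there is one, and otherwise repeat the tool's reply.

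There are at most $2^q$ candidates. For a uniformly random hash function, a false candidate matches with probability at most $\eta$. Outside that event, an error requires the requested record and at least $k$ others in its block to be overwritten. By averaging, some fixed hash function gives error at most $\varepsilon+\eta$. ∎

## 6 Average Number of Calls

We return to missing records. Since $r_k\ge\delta^q$ for $k<q$, we have $\rho^*\ge1-\varepsilon\delta^{-q}$. With a fixed cap on calls, vanishing error therefore requires storing nearly the whole dataset. Without a cap, Lemma 3.2 and (1) still give $\rho\ge\delta\,a(\delta)\ge\delta-\varepsilon$ for sound learners. This floor can be approached with a bounded number of calls on average.

**Theorem 6.1.** Let $0<\delta\le1/4$, $0<s\le1$ and $0<\varepsilon\le s\delta/8$. Every sound learner with load at most $(1+s)\delta$ and error at most $\varepsilon$ makes at least $1/(28s^2)$ calls per question on average. If $|\mathcal V|$ is a prime power and $N$ is large enough in terms of $\delta,s,\varepsilon$, some such learner makes at most $600/s^2$ calls on average.

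The lower bound holds because the learner's success must distinguish two nearby loss rates. The upper bound reads nested blocks of doubling size until the answer is determined. Appendix B.2 gives both proofs.

## 7 Discussion

Once the tool can fail, the weights and the database together form an error-correcting code, and the call budget determines how efficient that code can be. Corollary 4.2 gives the resulting cost, interpolating between the in-weight and in-tool regimes of Houliston et al. It also shows that closed-book tests can miss useful stored information. By Corollary 4.3, an optimal model may fail almost every such test while being far more accurate than its database.

**Limitations.** These results concern representation, and they do not show that gradient descent finds parity checks. Facts and faults are assumed independent. The matching construction needs a prime-power value set of size at least $q$, although the lower bounds hold for every alphabet. The optimum for small alphabets, the best constant in Theorem 6.1, and faults chosen by an adversary who sees the weights are not settled here.

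## References

- A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.
- J. Cheng, R. Pan, H. Amiri. Investigating tool-memory conflicts in tool-augmented LLMs. arXiv:2601.09760, 2026.
- P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 1982.
- R. Garcia, J. Liu, R. Junkins, S. Eyuboglu, A. Rudra, C. Ré. MLPs are Hebbians: constructing efficient fact-storing MLPs for transformers. arXiv:2607.10034, 2026.
- P. Gopalan, C. Huang, H. Simitci, S. Yekhanin. On the locality of codeword symbols. *IEEE Trans. Inf. Theory*, 2012.
- S. Houliston, A. Odonnat, C. Arnal, V. Cabannes. Provable benefits of in-tool learning for large language models. arXiv:2508.20755, 2025.
- J. Kahn, M. Saks, D. Sturtevant. A topological approach to evasiveness. *Combinatorica*, 1984.
- G. Kalai. Algebraic shifting. *Adv. Stud. Pure Math.* 33, 2002.
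- L. Lovász. Flats in matroids and geometric graphs. *Combinatorial Surveys*, 1977.
- A. Mazumdar. Capacity of locally recoverable codes. arXiv:1808.10262, 2018.
- N. Prakash, G. M. Kamath, V. Lalitha, P. V. Kumar. Optimal linear codes with a local-error-correction property. *ISIT*, 2012.
- A. Scott, E. Wilmer. Combinatorics in the exterior algebra and the Bollobás Two Families Theorem. arXiv:1907.06019, 2019.
- K. Singh, M. Yu, V. Gangal, Z. Tao, S. Kumar, E. Liu, S. Y. Feng. To memorize or to retrieve: scaling the interaction between pretraining and retrieval. arXiv:2604.00715, 2026.
- D. Slepian, J. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.
- R. Stanley. A combinatorial decomposition of acyclic simplicial complexes. *Discrete Math.*, 1993.
- S. Vatedka, V. Chandar, A. Tchamkerten. Local decoding in distributed compression. arXiv:2204.07518, 2022.
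- A. Wyner. Recent results in the Shannon theory. *IEEE Trans. Inf. Theory*, 1974.

## Appendix A Extended Related Work

**Exterior algebra.** The independence argument in Lemma 3.3 is the one used for the skew Bollobás theorem (Lovász, 1977; Frankl, 1982). Passing to leading monomials is the basic step of algebraic shifting (Kalai, 2002). Scott and Wilmer (2019) combine both tools with projections to prove a weighted two-families inequality. When $\mathcal S$ is already increasing, Lemma 3.3 can be deduced from the acyclicity of non-evasive complexes (Kahn et al., 1984) and Proposition 2.3 of Stanley (1993). Our application needs the two-sided statement for arbitrary trees.

**Constructions.** Nested blocks with decreasing redundancy appear in Vatedka et al. (2022), who reach error $\varepsilon$ with $\mathrm{poly}(\log(1/\varepsilon))$ probes. Appendix B.2 uses the same idea, with an analysis that gives the optimal order of the expected number of calls. Feed-forward layers that store facts at optimal order are known; see, for example, Garcia et al. (2026). Appendix B.1 uses standard circuit and table-lookup gadgets.

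## Appendix B Theoretical Details

### B.1 Proof of Theorem 4.4

We use a decoder-only transformer with absolute position embeddings, causal softmax attention, ReLU feed-forward layers, residual connections and greedy decoding. There is no normalization, and hidden widths may vary between layers. Weights are integers in $[-2^{b-1},2^{b-1})$, and activations are exact.

Write $\sigma$ for ReLU. Every intermediate result goes to fresh residual coordinates, and one coordinate holds the constant $1$. Integer multiples are formed by adding copies of a coordinate. All weights outside the table below are thus in $\{0,\pm1\}$.

*The table.* Take the learner of Corollary 4.2 with the $k_i$ sorted, so that its blocks are intervals. Pack its stored bits into a table of $b$-bit integers with $d=\lceil N^{1/3}\rceil$ columns, without splitting a block's data between rows. This wastes $O(1)$ entries per row. The number $R$ of rows therefore satisfies $Rd\le\rho^*N\lambda/b+O(N^{2/3})$.

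A dialogue has at most $L=O(\log N)$ tokens over a fixed vocabulary. Its next token can be computed in three stages:

1. A Boolean circuit finds a row index and $O(1)$ column indices by integer arithmetic.
2. The corresponding table entries are read.
3. A second circuit produces the next token of a call or of the decoded answer.

Both circuits have size $\operatorname{polylog}N$.

*Reading the context.* Embed tokens and positions as one-hot vectors, and form their pairwise conjunctions by $\sigma(y+y'-1)$. An attention head with zero keys and queries averages these over the context. Each token–position pair then has a coordinate $z$, equal to $0$ if the pair is absent and at least $1/L$ otherwise. Its indicator is $\sigma(Lz)-\sigma(Lz-1)$.

*Evaluating circuits.* Feed-forward layers compute NAND gates as $1-\sigma(y+y'-1)$. The output layer reads the one-hot encoding of the next token.

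*Reading the table.* The Hamming distance $\Delta(u,u')$ from a computed index $u$ to a fixed index $u'$ is a sum of bits of $u$ and their negations. Use one hidden unit $\sigma(1-\Delta(u,u'))$ for each row $u'$, with the table as output matrix. This writes row $u$, say $z\in\mathbb Z^d$, to the residual stream. A column $v$ is then selected by
$$\sum_{v'}\sigma\big(z_{v'}+2^{b-1}-2^b\Delta(v,v')\big)=z_v+2^{b-1}.$$
The resulting integer $y\in[0,2^b)$ is passed to the second circuit through the indicators $\mathbf 1[y\ge t]=\sigma(y-t+1)-\sigma(y-t)$.

*Counting parameters.* The residual width is $D=d+\operatorname{polylog}N$, and there are $\operatorname{polylog}N$ layers. The layer that selects the row has $2RD+O(R+D^2)$ parameters. The embeddings and every other layer have $O(D^2)$ each. Counting zero entries too, the total is $2Rd+o(N)$, as required. ∎

### B.2 Proof of Theorem 6.1

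*Lower bound.* Put $t=(1+2s)\delta$, so that $\delta<t\le1-\delta$. By (1), $\delta\,a(\delta)\ge\delta-\varepsilon$, and in particular $a(\delta)\ge7/8$. Lemma 3.2 and the monotonicity of $a^\uparrow$ give
$$(1+s)\delta\ge\delta\,a(\delta)+(t-\delta)\,a(t)\ge\delta-\varepsilon+2s\delta\,a(t).$$
Hence $a(t)\le9/16$.

Condition on the requested record being missing. The laws of $(X,I,\text{transcript})$ at loss rates $\delta$ and $t$ then have total variation distance at least $5/16$. Let $\bar m$ be the conditional expected number of calls to other records at rate $\delta$. By the chain rule, the relative entropy of the first law with respect to the second, in nats, is
$$\bar m\,\mathrm{KL}\big(\mathrm{Bern}(\delta)\,\|\,\mathrm{Bern}(t)\big)\le\bar m\,\frac{(t-\delta)^2}{t(1-t)}\le\frac{16}3s^2\delta\,\bar m.$$
By Pinsker's inequality it is at least $2(5/16)^2$. The unconditional expected number of calls is therefore at least $\delta\bar m\ge75/(2048s^2)\ge1/(28s^2)$.

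*Construction.* Set $\theta=s/4$ and $n=\lceil54/(s^2\delta)\rceil$, and choose an integer $J\ge0$ with $2\delta4^{-J}\le\varepsilon$. Split the facts into blocks of size $2^Jn$, and store the leftovers directly. Halve the blocks repeatedly, so that level-$j$ blocks have size $2^jn$ for $0\le j\le J$. For each level-$j$ block, store the values of $k_j$ independent uniformly random linear forms, where
$$k_0=\lceil\delta n(1+\theta)\rceil+1,\qquad k_j=\lceil2(j+1)/\theta\rceil\quad(j\ge1).$$
The checks have load at most
$$\sum_{j\ge0}\frac{k_j}{2^jn}\le\delta(1+\theta)+\frac{3+6/\theta}n\le\Big(1+\frac{3s}4\Big)\delta.$$
For large $N$, the leftovers add at most $s\delta/4$.

On question $i$, call record $i$. If it is missing, read the blocks $B_0\subset B_1\subset\cdots$ containing it, and stop as soon as the checks determine all missing values in the current block. Abstain if $B_J$ does not suffice. This learner is sound.

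*Analysis.* Condition on record $i$ being missing. For a block $B$, let $U(B)$ be the space of vectors supported on its missing positions and annihilated by all forms of $B$ and of its sub-blocks. Decoding $B$ succeeds exactly when $U(B)=\{0\}$.

Put $\alpha=\theta/\ln|\mathcal V|\in(0,1)$, and let $\psi_j$ be the maximum of $\mathbb E(|U(B)|-1)^\alpha$ over level-$j$ blocks. Then $\Pr(U(B_j)\ne\{0\})\le\psi_j$.

If $U$ is the common kernel of $k$ random forms on a fixed space $Z$, then $\mathbb E(|U|-1)\le|Z|\,|\mathcal V|^{-k}$. By Jensen's inequality,
$$\mathbb E(|U|-1)^\alpha\le|Z|^\alpha e^{-\theta k}.\tag{5}$$
At level $0$, the dimension of $Z$ is the number of missing records, which is stochastically at most $1+\mathrm{Bin}(n,\delta)$. Since $e^\theta-1\le\theta(1+\theta)$,
$$\psi_0\le\exp\big(\theta+\delta n\theta(1+\theta)-\theta k_0\big)\le1.$$
At level $j\ge1$, we have $Z=U(B')\oplus U(B'')$ for the two halves of the block, and these spaces are independent. Using $u^\alpha\le1+(u-1)^\alpha$ in (5), we get by induction
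$$\psi_j\le(1+\psi_{j-1})^2e^{-\theta k_j}\le4e^{-2(j+1)}\le4^{-j}.$$

Averaged over the forms, the error is thus at most $\delta4^{-J}$, and the expected number of calls is at most
$$1+\delta\Big(n+\sum_{j\ge1}2^jn\,4^{-(j-1)}\Big)=1+5\delta n\le\frac{273}{s^2}.$$
Divide each of these two quantities by its bound and add them. The sum has expectation at most $2$, so some fixed choice of forms has error at most $2\delta4^{-J}\le\varepsilon$ and makes at most $546/s^2$ calls on average. The forms do not depend on the dataset, so fixing them adds nothing to the load. ∎
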